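# SUBEXPONENTIAL HITTING SETS FOR MATRIX COMPLETION BY LOW-RANK MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soma [*Fast deterministic algorithms for matrix completion problems*, SIAM Journal on Discrete Mathematics, 28 (2014), pp. 490–502] has given deterministic algorithms that maximize the rank of $A=B_0+x_1B_1+\cdots+x_nB_n$ in two cases: $B_1,\dots,B_n$ have rank one, or they have rank two and $A$ is skew-symmetric. Random substitution needs no such structure, and does not even look at $A$.

We derandomize random substitution in subexponential time when $B_1,\dots,B_n$ are arbitrary matrices of bounded rank $k$. We construct a set of $2^{O(k\sqrt n\log^2(kn))}$ points that contains a max-rank completion of every such matrix, whatever its size. For matrices of rank at most $r$, in characteristic zero or greater than $k$, we construct such a set of size $2^{O(kr^{6/7}\log^2(kn))}$.

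If we only know that the ranks of $B_1,\dots,B_n$ add up to at most $R$, we obtain size $2^{O(R^{2/3}\log^2(Rn))}$. This gives a hitting set for all algebraic branching programs with $R$ variable edges. All the constructions require a field of at least polynomial size.

**Key words.** matrix completion, polynomial identity testing, hitting set, read-$k$ determinant, isolation, transcendence degree

**AMS subject classifications.** 15A83, 68Q25, 90C27

## 1. Introduction.

A *linear matrix* over a field $\mathbf F$ is a matrix $A=B_0+x_1B_1+\cdots+x_nB_n$, where the $B_i$ are matrices over $\mathbf F$. Its rank is taken over $\mathbf F(x_1,\dots,x_n)$, and no substitution can exceed it. A *completion set* for a class of linear matrices is a set $\mathcal H\subseteq\mathbf F^n$ such that every $A$ in the class satisfies $\operatorname{rank}A(a)=\operatorname{rank}A$ for some $a\in\mathcal H$. Such a set solves max-rank matrix completion *obliviously*, since the candidate substitutions are fixed before the matrix is seen. A *hitting set* for the minors, that is, a set on which no nonzero minor vanishes everywhere, is a completion set.

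We study the following three problems. In each of them, $B_0$ and the numbers of rows and columns are unrestricted.

**Oblivious completion by rank-$k$ matrices:** Construct a completion set for the matrices in which $B_1,\dots,B_n$ have rank at most $k$. This class contains the *read-$k$* matrices, in which each indeterminate occurs in at most $k$ entries.

**Oblivious completion with total coefficient rank $R$:** Construct a completion set for the matrices with $\sum_{i\ge1}\operatorname{rank}B_i\le R$.

**Oblivious completion by rank-$k$ matrices up to rank $r$:** Solve the first problem under the additional promise that $\operatorname{rank}A\le r$. The promise holds, for example, if $A$ has $r$ rows.

Interpolation solves these problems with $(k+1)^n$, $2^{O(R)}n^{O(1)}$ and $\binom{n+r}{r}$ points, respectively. For $k=1$, Gurjar and Thierauf [10] have constructed completion sets of quasi-polynomial size. Already for $k=2$, we know of no published construction of size $2^{o(n)}$.

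The obstacle is cancellation. For $k=1$, the monomials of a minor correspond to the common bases of two matroids. For $k\ge2$, different terms of the determinant can cancel, and no comparable description of the surviving monomials is available.

**1.1. Our Contribution.** We give subexponential constructions for all three problems. Throughout, $n\ge2$, the parameters $k,r,R$ are positive integers, and $\log$ has base two.

THEOREM 1.1. *There is an absolute constant $c$ for which completion sets of the following sizes exist.*

1. *Size $2^{O(k\sqrt n\log^2(kn))}$ for completion by rank-$k$ matrices, if $|\mathbf F|\ge(kn)^c$.*
2. *Size $2^{O(R^{2/3}\log^2(Rn))}$ for completion with total coefficient rank $R$, if $|\mathbf F|\ge(Rn)^c$.*
3. *Size $2^{O(kr^{6/7}\log^2(kn))}$ for completion by rank-$k$ matrices up to rank $r$, if $|\mathbf F|\ge(kn)^c$ and the characteristic of $\mathbf F$ is zero or greater than $k$.*

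*Each set can be listed deterministically in time polynomial in the stated bound.*

Over a smaller field, the same holds with points taken from an extension field of polynomial size.

The first bound is $2^{o(n)}$ for all $k=o(\sqrt n/\log^2n)$. The third is suited to dense matrices. For instance, an $m\times m$ read-twice matrix can have $\Theta(m^2)$ indeterminates, and our set for such matrices has size $2^{O(m^{6/7}\log^2m)}$. We do not reach quasi-polynomial size, and for $k=1$ the set of [10] is much smaller than ours.

Our approach does not determine which monomials survive. We show instead that a minor with many independent exponent vectors has two exponent vectors close to each other (Theorem 3.4). This follows from a bound on a transcendence degree, which cancellation cannot increase. Weights that separate all close pairs then reduce the minor, in a few rounds, to a single term. For the third bound, an entropy argument first locates many independent exponent vectors that are concentrated on few coordinates.

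**1.2. Related Works.** Completion by random substitution goes back to Lovász [19]. When the matrix is given as input, deterministic polynomial time algorithms are due to Geelen [8] and Harvey, Karger and Murota [12] for mixed matrices, and to Ivanyos, Karpinski and Saxena [15] for rank-one coefficients. Soma [20] has sped up the rank-one case and solved the skew-symmetric rank-two case. For the *noncommutative* rank with skew-symmetric rank-two coefficients, Gurjar, Oki and Raj [9] have given quasi-polynomial hitting sets.

Determinants of read-$k$ matrices include all read-$k$ formulas. Quasi-polynomial hitting sets are due to Anderson, van Melkebeek and Volkovich [4] for multilinear bounded-read formulas, and to Kaplan and Shpilka [17] for read-4 formulas. Agrawal et al. [1] have used Jacobians to hit bounded-read formulas of bounded depth. Anderson et al. [3] have given subexponential tests for read-$k$ oblivious branching programs with a known variable order, which is a different model.

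The transcendence degree that we use is Kalorkoti's measure for formula lower bounds [16]. Hrubeš and Joglekar [13] have used a related parameter count to exhibit $n$-variate polynomials that are not read-$k$ determinants for $k=o(\sqrt n/\log n)$. Our first bound is nontrivial in the same range up to a logarithmic factor. For Boolean models, Impagliazzo, Meka and Zuckerman [14] have similarly obtained pseudorandom generators from polynomial lower bound techniques.

Isolation in rounds is due to Fenner, Gurjar and Thierauf [7] and is developed in [10, 21]. Its connection with short lattice vectors is due to Gurjar, Thierauf and Vishnoi [11]. The sampling step in Theorem 3.4 is Dudley's packing argument [6], and Davies et al. [5] have used packing to find short circuits in matroids. Lemma 5.2 adapts the halving argument of Alon et al. [2] for partial concept classes.

## 2. Preliminaries.

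This section collects standard facts on initial forms, algebraic independence and isolation. We include their short proofs. Let $[n]:=\{1,\dots,n\}$.

**2.1. Support and Initial Form.** The *support* of a nonzero polynomial $f=\sum_uc_ux^u$ is $\operatorname{supp}f:=\{u\in\mathbb Z^n:c_u\ne0\}$. We denote the dimension of its affine hull over $\mathbb Q$ by $\dim f$.

For $w\in\mathbb Z^n$, the *initial form* $\operatorname{in}_wf$ is the sum of the terms of $f$ that minimize $w\cdot u$. We say that $w$ *isolates* $f$ if $\operatorname{in}_wf$ is a single term.

For $S\subseteq[n]$, the restriction $u|_S$ is the *pattern* of $u$ on $S$. Let $f_{S,\alpha}$ be the sum of the terms $c_ux^u$ of $f$ with $u|_S=\alpha$.

**2.2. Algebraic Independence.** Algebraic dependence of polynomials is a linear condition on the coefficients of an annihilating polynomial. Hence it is unchanged by extending $\mathbf F$, and we may take $\mathbf F$ algebraically closed whenever we discuss it.

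LEMMA 2.1. *Let $g_1,\dots,g_d$ be nonzero polynomials. Each of the following conditions implies that they are algebraically independent.*

*(a) For some $w$, their initial forms are algebraically independent.*

*(b) They lie in an $\mathbf F$-algebra of Laurent polynomials that has an $\mathbf F$-linear derivation $\delta$ into a vector space over its fraction field, such that $\delta g_1,\dots,\delta g_d$ are linearly independent.*

*Proof.* Suppose that $P(g_1,\dots,g_d)=0$, where $P\neq0$ has least degree.

For (a), give the $j$th argument of $P$ the weight of $\operatorname{in}_wg_j$. The part of $P$ of least weight then annihilates the initial forms.

For (b), some partial derivative of $P$ is nonzero. Otherwise the characteristic is a prime $p$ and $P$ is a $p$th power, contrary to minimality. Again by minimality, this derivative does not vanish at $(g_1,\dots,g_d)$. Applying $\delta$ gives a linear dependence among the $\delta g_j$. ∎

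**2.3. Weight Family.** Fix a positive integer $K$ that bounds the individual degrees of the polynomials under consideration. A *weight family of order $W$* is a set of at most $W$ vectors in $\{0,\dots,W-1\}^n$. It isolates $f$ if one of its members does.

For families $\mathcal W$ and $\mathcal W'$ of orders $W$ and $W'$, put
$$\mathcal W*\mathcal W':=\{KnW'w+w':w\in\mathcal W,\ w'\in\mathcal W'\}.$$
This family has order $KnWW'$. Since $0\le w'\cdot u<KnW'$ on the support, we have
$$\operatorname{in}_{KnW'w+w'}f=\operatorname{in}_{w'}(\operatorname{in}_wf).\tag{2.1}$$

LEMMA 2.2 (cf. Klivans and Spielman [18]). *For each integer $\lambda\ge1$, one can construct a family $\mathcal W_\lambda$ of order $(Kn)^{O(\lambda)}$ with the following property. For every set $Z$ of at most $(2Kn+1)^\lambda$ nonzero vectors in $\{-K,\dots,K\}^n$, some $w\in\mathcal W_\lambda$ satisfies $w\cdot z\ne0$ for all $z\in Z$.*

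*Proof.* Take a prime $q$ with $n(2Kn+1)^\lambda<q\le2n(2Kn+1)^\lambda$. Let $\mathcal W_\lambda$ consist of the vectors $(1,a,\dots,a^{n-1})\bmod q$ for $0\le a<q$. Each $z\in Z$ defines a nonzero polynomial in $a$ modulo $q$, and so excludes fewer than $n$ values of $a$. ∎

Note that at most $(2Kn+1)^\lambda$ vectors in $\{-K,\dots,K\}^n$ have $\lambda$ or fewer nonzero entries.

**2.4. From Isolation to Hitting Set.** An isolating family yields a hitting set even over a fairly small field.

LEMMA 2.3. *Let $\mathcal W$ have order $W$, put $D:=KnW$, and suppose that $|\mathbf F|\ge Kn\lceil\log D\rceil$. In time $D^{O(1)}$, one can list a hitting set in $\mathbf F^n$ for all polynomials of individual degree at most $K$ that are isolated by $\mathcal W$.*

*Proof.* If $w$ isolates $f$, then $f(t^{w_1},\dots,t^{w_n})$ is a nonzero polynomial in $t$ of degree less than $D$. When $|\mathbf F|\ge D$, it suffices to take $D$ values of $t$ for each $w\in\mathcal W$.

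Otherwise, do this in the smallest extension $\mathbf F[\zeta]$ with at least $D$ elements. Its degree $e$ is at most $\lceil\log D\rceil$. Write each resulting point as $(a_1(\zeta),\dots,a_n(\zeta))$, where $a_i\in\mathbf F[y]$ has degree less than $e$. If $f$ is nonzero at this point, then $f(a_1(y),\dots,a_n(y))$ is a nonzero polynomial of degree less than $Kne$. So we replace the point by those obtained from $Kne$ values of $y$ in $\mathbf F$. ∎

## 3. Supports of Minors.

In this section, we extract the one property of determinants that we need, and then show how it constrains the support.

**3.1. Tame Polynomials.** For a vector $\rho$ of $n$ nonnegative integers, write $\rho(S):=\sum_{i\in S}\rho_i$. Let $x_0$ be a new indeterminate.

DEFINITION 3.1. A nonzero polynomial $f$ is *$\rho$-tame* if $\deg_{x_i}f\le\rho_i$ for every $i$, and for every $S\subseteq[n]$ the set $\{x_0f_{S,\alpha}\}_\alpha$ has transcendence degree at most $(\rho(S)+1)^2$. It is *$k$-tame* if this holds for $\rho=(k,\dots,k)$.

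LEMMA 3.2. *If $\operatorname{rank}B_i\le\rho_i$ for $i\in[n]$, then every nonzero minor of $A$ is $\rho$-tame.*

*Proof.* Passing to a submatrix, assume that the minor is $f=\det A$. Fix $S$. Indeterminates with $\rho_i=0$ do not occur in $f$, so we may delete them from $S$ and assume $|S|\le\rho(S)$.

Over the algebraic closure, choose values $a_i$ for $i\in S$ such that the matrix $A'$ obtained by substituting them is nonsingular. Rank factorizations of the $B_i$ give $A=A'+PXQ$. Here $P$ and $Q$ are constant, and $X$ is the diagonal matrix containing $\rho_i$ copies of $x_i-a_i$ for each $i\in S$. Hence
$$f=\det A'\cdot\det(I+XM),\qquad M:=Q(A')^{-1}P.\tag{3.1}$$
Neither $\det A'$ nor $M$ involves $x_i$ for $i\in S$. Thus every $x_0f_{S,\alpha}$ lies in the field generated by $x_0\det A'$, the $\rho(S)^2$ entries of $M$, and the $x_i$ with $i\in S$. These are at most $(\rho(S)+1)^2$ generators. The degree bound follows from (3.1) with $S=\{i\}$. ∎

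LEMMA 3.3. *Every initial form of a $\rho$-tame polynomial is $\rho$-tame.*

*Proof.* The polynomial $(\operatorname{in}_wf)_{S,\alpha}$ is either zero or $\operatorname{in}_w(f_{S,\alpha})$. Apply Lemma 2.1(a), giving weight zero to $x_0$. ∎

**3.2. A Close Pair Theorem.** Let $\Lambda$ be a subgroup of $\mathbb Z^{n+1}$ that contains $(1,u)$ for every $u\in\operatorname{supp}f$. Let $\bar u$ be the image of $(1,u)$ in the $\mathbf F$-vector space $V:=\Lambda\otimes_{\mathbb Z}\mathbf F$. We call points of the support *$\Lambda$-independent* if their images are linearly independent. The freedom to choose $\Lambda$ lets us handle small characteristic in Section 4.

THEOREM 3.4. *Let $f$ be $\rho$-tame, let $h:\mathbb Z^n\to\mathbb Z$ be linear, and let $\theta\in\mathbb R$. Suppose that $\operatorname{supp}f$ has $d\ge2$ points that are $\Lambda$-independent and satisfy $h\le\theta$. Then for every $U\subseteq[n]$, it has two distinct points that satisfy $h\le\theta$ and differ in at most*
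$$\frac{8\rho(U)\ln d}{\sqrt d}$$
*coordinates of $U$.*

*Proof.* Order $\mathbb Z^n$ by the value of $h$, breaking ties lexicographically. This total order $\prec$ is compatible with addition. Scan $\operatorname{supp}f$ in increasing order, and keep each point that is $\Lambda$-independent of those already kept. This produces a base $v_1\prec\cdots\prec v_N$ of the matroid of $\Lambda$-independent sets.

Any independent points $u_1\prec\cdots\prec u_j$ satisfy $v_j\preceq u_j$, because the images of all support points before $v_j$ span a space of dimension $j-1$. This has two consequences. First, $h(v_j)\le\theta$ for $j\le d$. Second, the sum of the points of any other base is strictly greater than $v_1+\cdots+v_N$.

PROPOSITION 3.5. *For every $S\subseteq[n]$, the points $v_1,\dots,v_N$ have at most $(\rho(S)+1)^2$ distinct patterns on $S$.*

*Proof.* Let $J\subseteq[N]$ be such that the patterns $\alpha_j:=v_j|_S$ for $j\in J$ are distinct. Put $g_j:=x_0f_{S,\alpha_j}$ for $j\in J$, and $g_j:=x_0x^{v_j}$ for $j\notin J$.

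These polynomials lie in the algebra spanned by the monomials with exponents in $\Lambda$. Let $\mathbf L$ be its fraction field. Define $\delta$, with values in $\mathbf L\otimes_{\mathbf F}V$, by sending each monomial to itself times the image of its exponent in $V$. This is a derivation, and $\delta(x_0x^u)=x_0x^u\,\bar u$.

Expand $\delta g_1\wedge\cdots\wedge\delta g_N$ by choosing one monomial $x_0x^{u_j}$ from each $g_j$. Up to a nonzero scalar, this choice contributes
$$x_0^N\,x^{u_1+\cdots+u_N}\;\bar u_1\wedge\cdots\wedge\bar u_N.$$
The contribution is nonzero only if $u_1,\dots,u_N$ form a base. If their sum also equals $v_1+\cdots+v_N$, then this base is $\{v_1,\dots,v_N\}$. We have $u_j=v_j$ for $j\notin J$ by construction. Since the patterns $\alpha_j$ are distinct, the same then holds for $j\in J$.

Thus exactly one choice contributes to the monomial $x_0^Nx^{v_1+\cdots+v_N}$, and the wedge product is nonzero. By Lemma 2.1(b), the $g_j$ are algebraically independent. Tameness gives $|J|\le(\rho(S)+1)^2$. ∎

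Let $\Delta$ be the least number of coordinates of $U$ in which two of $v_1,\dots,v_d$ differ. Coordinates with $\rho_i=0$ vanish on the support, so $\Delta\le\rho(U)$. This proves the theorem if $\rho(U)=0$ or $d\le4$.

Otherwise, include each element of $U$ in a set $S$ independently with probability $p:=\min\{1,\sqrt d/(4\rho(U))\}$. By Markov's inequality, $\rho(S)\le\sqrt d/2$ with probability at least $1/2$. In that event $(\rho(S)+1)^2<d$, so two of $v_1,\dots,v_d$ agree on $S$ by Proposition 3.5. If $p=1$, this gives $\Delta=0$. If $p<1$, the union bound gives
$$\frac12\le\binom d2e^{-p\Delta},$$
and hence $\Delta\le(2\ln d)/p=8\rho(U)\ln d/\sqrt d$. ∎

The square root in Theorem 3.4 cannot be improved for tame polynomials in general. Take a projective plane on $n$ points, and let $f$ be the sum over its lines $\ell$ of $\prod_{i\in\ell}x_i$. The lines have at most $1+|S|+\binom{|S|}2$ patterns on $S$, so $f$ is $1$-tame. Its $n$ exponent vectors are linearly independent over $\mathbb Q$, and any two differ in $\Theta(\sqrt n)$ coordinates.

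## 4. Oblivious Completion by Low-Rank Matrices.

In this section, we prove the first two parts of Theorem 1.1 and apply them to identity testing.

**4.1. Halving the Dimension.** We consider $\rho$-tame polynomials with $\rho_i\le K$ for all $i$ and $\rho([n])\le R$. Only $n$, $K$ and $R$ are known. For a positive integer $b$, put
$$\lambda(b):=\left\lceil\min\left\{b,\ \frac{12\min\{Kb,R\}\ln(b+1)}{\sqrt b}\right\}\right\rceil .$$

**Algorithm 1** Constructing an isolating family from $n$, $K$ and $R$

> Let $\mathcal W:=\{0\}$.
> **for** $b=2^{\lceil\log n\rceil},\dots,4,2,1$ **do**
>   Let $\mathcal W:=\mathcal W*\mathcal W_{\lambda(b)}$.
> **end for**
> **return** $\mathcal W$.

In the analysis, we measure distances only on a set of coordinates that determines the points of the current support. The algorithm does not need to know this set.

LEMMA 4.1. *If $f$ is as above and $\dim f\le b$, then $\dim\operatorname{in}_wf\le b/2$ for some $w\in\mathcal W_{\lambda(b)}$.*

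*Proof.* Let $L\subseteq\mathbb Q^n$ be spanned by the differences of points of $\operatorname{supp}f$. Choose $U\subseteq[n]$ with $|U|=\dim L\le b$ such that restriction to $U$ is injective on $L$. Let $Z$ consist of the nonzero vectors of $L\cap\{-K,\dots,K\}^n$ with at most $\lambda(b)$ nonzero coordinates in $U$. By injectivity, $|Z|\le(2Kn+1)^{\lambda(b)}$. Take $w$ for this set $Z$ from Lemma 2.2, and put $g:=\operatorname{in}_wf$.

Suppose that $\dim g>b/2$. Let $\Lambda$ be generated by the vectors $(1,u)$ with $u\in\operatorname{supp}g$. It is a free abelian group of rank $d:=\dim g+1$. In every characteristic, $\Lambda\otimes\mathbf F$ therefore has dimension $d$ and is spanned by the images of these generators. So $\operatorname{supp}g$ has $d$ points that are $\Lambda$-independent, where $d\ge2$ and $b/2<d\le b+1$.

By Lemma 3.3, we can apply Theorem 3.4 to $g$ with $h=0$ and $\theta=0$. Since $|U|\le b$ and $\rho(U)\le\min\{Kb,R\}$, we obtain distinct $u,u'\in\operatorname{supp}g$ that differ in at most $\lambda(b)$ coordinates of $U$. Then $u-u'\in Z$. But $w\cdot u=w\cdot u'$ by the definition of $g$, which contradicts the choice of $w$. ∎

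THEOREM 4.2. *Over any field, the output of Algorithm 1 isolates every $\rho$-tame polynomial with $\max_i\rho_i\le K$ and $\rho([n])\le R$. Its order is*
$$(Kn)^{O\left(\min\{K\sqrt n,\ R^{2/3}\}\,\log n\right)}.$$

*Proof.* Apply Lemma 4.1 in each round to the current initial form, which is tame by Lemma 3.3. After the round $b=1$, the dimension is zero. By (2.1), the resulting single term is the initial form for one member of the output.

The order of the output is $(Kn)^{O(\sum_b\lambda(b))}$. The bound $\lambda(b)\le1+12K\sqrt b\ln(2n)$ gives $\sum_b\lambda(b)=O(K\sqrt n\log n)$. With $Y:=12R\ln(2n)$, we also have $\lambda(b)\le1+\min\{b,Y/\sqrt b\}$. Splitting the sum at $b=Y^{2/3}$ into two geometric series gives $\sum_b\lambda(b)=O(Y^{2/3}+\log n)=O(R^{2/3}\log n)$. ∎

*Proof of Theorem 1.1, parts 1 and 2.* Take a nonzero minor of $A$ of order $\operatorname{rank}A$. It is tame by Lemma 3.2, and any point at which it is nonzero attains $\operatorname{rank}A$. Apply Theorem 4.2 and Lemma 2.3, with $(K,R)=(k,kn)$ for part 1 and with $K=R$ for part 2. The logarithm of the order is polynomial in $Kn$, so the field size required by Lemma 2.3 is $(Kn)^{O(1)}$. ∎

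**4.2. An Application to Identity Testing.** An *algebraic branching program* is a directed acyclic graph with a source and a sink, whose edges are labeled by constants or indeterminates. It computes the sum, over all source–sink paths, of the product of the labels. It is *read-$k$* if each indeterminate labels at most $k$ edges. We assume nothing about the order in which the indeterminates are read, and we do not assume multilinearity. Read-$k$ formulas are the series-parallel case.

COROLLARY 4.3. *Over a field whose size is at least a fixed polynomial in the parameters, hitting sets of the following sizes can be constructed for $n$-variate polynomials.*

1. *Size $2^{O(k\sqrt n\log^2(kn))}$ for read-$k$ algebraic branching programs.*
2. *Size $2^{O(R^{2/3}\log^2(Rn))}$ for algebraic branching programs in which at most $R$ edges are labeled by indeterminates.*
3. *Size $2^{O(k\sqrt{tn}\log^2(ktn))}$ for sums of $t$ determinants of linear matrices whose coefficients $B_1,\dots,B_n$ have rank at most $k$.*

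*Proof.* Let $G$ be the labeled adjacency matrix of a program. The program computes an entry of $(I-G)^{-1}$. Since $\det(I-G)=1$, this entry is a minor of $I-G$ up to sign. The rank of the coefficient of $x_i$ in $G$ is at most the number of edges labeled $x_i$. Parts 1 and 2 follow as above.

For part 3, apply (3.1) to each nonzero summand. For nonempty $S$, the polynomials $x_0f_{S,\alpha}$ of the sum lie in a field with at most $t(1+k^2|S|^2)+|S|$ generators. Hence a nonzero sum is $\lceil\sqrt{2t}\,\rceil k$-tame, and Theorem 4.2 and Lemma 2.3 apply. ∎

## 5. Oblivious Completion up to a Given Rank.

In this section, we prove part 3 of Theorem 1.1. **We assume that the characteristic of $\mathbf F$ is zero or greater than $k$**, and we put $K:=k$.

A minor of order at most $r$ has degree at most $r$, but its support may have dimension far greater than $r$. We therefore use a different measure of progress. We first take an initial form whose exponent vectors are far apart. We then show that a single term can be reached from it by minimizing or maximizing a small number of coordinates.

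For a polynomial $f$, let $a_i$ and $b_i$ be the minimum and the maximum of $u_i$ over $u\in\operatorname{supp}f$. The *width* of coordinate $i$ is $b_i-a_i$. A set $J$ of coordinates of positive width is *shattered* if every element of $\prod_{i\in J}\{a_i,b_i\}$ is the pattern of a point of the support. We call $f$ *$\lambda$-separated* if any two distinct points of its support differ in more than $\lambda$ coordinates.

LEMMA 5.1. *There is an absolute constant $c_1$ with the following property. Let $1\le\lambda\le r$, and let $f$ be $k$-tame, $\lambda$-separated and homogeneous of degree $m\le r$. Then every shattered set has size at most*
$$E:=c_1\left(\frac{kr\log n}{\lambda}\right)^6 .$$

*Proof.* Let $J$ be shattered, and put $T:=\lceil16r\log n/\lambda\rceil$. We may assume $|J|\ge2T$, and in particular $m\ge1$.

For each vertex $\beta$ of the cube $\prod_{i\in J}\{a_i,b_i\}$, let $u_\beta$ be the lexicographically least support point with pattern $\beta$. Let $\beta^i$ be the vertex obtained from $\beta$ by switching coordinate $i$. For a subcube $C$, let $p_C$ be the average of $u_\beta/m$ over $\beta\in C$. By homogeneity, $p_C$ is a probability distribution on $[n]$. Let $U_C$ be the set of coordinates where it is positive.

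We first show that a subcube $C$ with free coordinates $I\subseteq J$ satisfies
$$|U_C|\le r\,(k|I|+1)^2.\tag{5.1}$$
The coordinates in $J\setminus I$ are fixed at extreme values. Hence the terms of $f$ with these values form an initial form $g$, obtained from weights $\pm1$ on $J\setminus I$. For $\beta\in C$, the monomial $x_0x^{u_\beta}$ is the lexicographically least one of $x_0g_{I,\beta|_I}$, and a single weight vector selects all these monomials. Monomials with linearly independent exponents are algebraically independent. So Lemmas 2.1(a) and 3.3 show that the vectors $u_\beta$ with $\beta\in C$ span a space of dimension at most $(k|I|+1)^2$. Choose a basis among them. Every element of $U_C$ is a nonzero coordinate of a basis vector, and each basis vector has at most $r$ nonzero coordinates. This proves (5.1).

Next we find a small subcube $C$ for which many neighboring points are concentrated on $U_C$. Choose a uniformly random vertex $\beta$ and an independent, uniformly random ordering $i_1,i_2,\dots$ of $J$. Let $C_t$ be the subcube through $\beta$ with free coordinates $i_1,\dots,i_t$. Let $C'_t$ be the parallel subcube obtained by switching $i_{t+1}$. These two subcubes have the same distribution, and $p_{C_{t+1}}=(p_{C_t}+p_{C'_t})/2$.

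Let $H$ denote entropy in bits. The numbers $\eta_t:=\mathbb E\,H(p_{C_t})$ lie in $[0,\log n]$. Hence there is a $t$ with $0\le t<T$ such that
$$\eta_{t+1}-\eta_t\le\frac{\log n}{T}\le\frac{\lambda}{16r}.$$
Any two distributions $p$ and $p'$ satisfy
$$H\!\left(\frac{p+p'}2\right)-\frac{H(p)+H(p')}2\ \ge\ \frac12\sum_{j:\,p_j=0}p'_j .$$
Indeed, each coordinate contributes a nonnegative amount to the left-hand side by concavity, and a coordinate with $p_j=0$ contributes exactly $p'_j/2$. Thus the expected mass of $p_{C'_t}$ outside $U_{C_t}$ is at most $\lambda/(8r)$. Given $C_t$ and $i_{t+1}$, the vertex $\beta^{i_{t+1}}$ is uniform in $C'_t$. Since $m\le r$, it follows that
$$\mathbb E\sum_{j\notin U_{C_t}}\bigl(u_{\beta^{i_{t+1}}}\bigr)_j\le\frac\lambda8 .$$

Fix $\beta$ and $I=\{i_1,\dots,i_t\}$ for which the average over $i_{t+1}\in J\setminus I$ is at most $\lambda/8$. Put $U:=U_{C_t}$ and $h(u):=\sum_{j\notin U}u_j$. By Markov's inequality, the number $d$ of indices $i\in J\setminus I$ with $h(u_{\beta^i})\le\lambda/4$ satisfies
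$$d\ge\frac{|J|-t}2\ge\frac{|J|}4\ge2 .$$

These $d$ points are $\Lambda$-independent for $\Lambda=\mathbb Z^{n+1}$. To see this, apply the linear map $(y_0,y)\mapsto(y_j-\beta_jy_0)_{j\in J}$. It sends $(1,u_{\beta^i})$ to $\pm(b_i-a_i)$ times the $i$th unit vector. This multiple is nonzero in $\mathbf F$, because $1\le b_i-a_i\le k$.

Theorem 3.4 now gives two distinct support points with $h\le\lambda/4$ that differ in at most $8k|U|\ln n/\sqrt d$ coordinates of $U$. They differ in at most $\lambda/2$ coordinates outside $U$. Since $f$ is $\lambda$-separated, they differ in more than $\lambda/2$ coordinates of $U$. By (5.1), we have $|U|\le r(kT)^2$. Therefore
$$\sqrt d\le\frac{16k^3rT^2\ln n}{\lambda}=O\!\left(\left(\frac{kr\log n}\lambda\right)^3\right),$$
and $|J|\le4d$ completes the proof. ∎

Let $e_i$ be the $i$th unit vector and $\mathbf 1$ the all-ones vector.

LEMMA 5.2. *Under the assumptions of Lemma 5.1, a single term can be reached from $f$ by taking at most $kE\log(n+1)$ successive initial forms, each for a vector $e_i$ or $\mathbf 1-e_i$.*

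*Proof.* Initial forms inherit all the assumptions, and widths never increase. Let $\omega\ge1$ be the largest width of $f$. Since $\omega\le k$, it suffices to make all widths smaller than $\omega$ in at most $E\log(n+1)$ steps.

For the current polynomial $g$, let $\sigma(g)$ count the shattered sets all of whose coordinates have width $\omega$ in $g$. The empty set is counted, so Lemma 5.1 gives $1\le\sigma(g)\le(n+1)^E$.

Suppose that coordinate $i$ has width $\omega$ in $g$. Let $g^-$ and $g^+$ be the initial forms for $e_i$ and $\mathbf 1-e_i$. As $g$ is homogeneous, they consist of the terms with the least and the greatest exponent of $x_i$, respectively. A coordinate of width $\omega$ in $g^-$ or $g^+$ is different from $i$, and has the same extreme values as in $g$. Hence a set $J$ counted for $g^-$ or $g^+$ is also counted for $g$. If $J$ is counted for both, then $J\cup\{i\}$ is counted for $g$ as well. It follows that
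$$\sigma(g^-)+\sigma(g^+)\le\sigma(g).$$
Replace $g$ by whichever of $g^-$ and $g^+$ has the smaller count. Each step at least halves $\sigma$, so there are at most $E\log(n+1)$ steps. ∎

**Algorithm 2** Constructing an isolating family from $n$, $k$ and $r$

> Let $\lambda:=\lceil kr^{6/7}\log n\rceil$ and $\mathcal W:=\{\mathbf 1\}*\mathcal W_{2\lambda}$.
> **repeat** $\lceil c_1kr^{6/7}\log(n+1)\rceil$ **times**
>   Let $\mathcal W:=\mathcal W*\{e_i,\ \mathbf 1-e_i:i\in[n]\}$.
> **end repeat**
> **return** $\mathcal W$.

THEOREM 5.3. *In characteristic zero or greater than $k$, the output of Algorithm 2 isolates every $k$-tame polynomial of degree at most $r$. Its order is $(kn)^{O(kr^{6/7}\log n)}$.*

*Proof.* The initial form for $\mathbf 1$ is homogeneous. Apply Lemma 2.2 to all nonzero vectors in $\{-k,\dots,k\}^n$ with at most $2\lambda$ nonzero entries. It gives a member of $\mathcal W_{2\lambda}$ for which the next initial form $g$ is $2\lambda$-separated.

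Any two support points differ in at most $2r$ coordinates. So if $\lambda>r$, then $g$ is already a single term. Otherwise Lemma 5.2 applies to $g$ with $E\le c_1r^{6/7}$, and the loop has enough iterations to reach a single term. Further iterations leave that term unchanged. The first claim follows from (2.1).

The initial family has order $(kn)^{O(\lambda)}$, and each iteration multiplies the order by $(kn)^{O(1)}$. This gives the second claim. ∎

*Proof of Theorem 1.1, part 3.* A nonzero minor of order $\operatorname{rank}A$ is $k$-tame by Lemma 3.2, and its degree is at most $\min\{r,kn\}$. Apply Theorem 5.3 with this degree bound, and then Lemma 2.3. The logarithm of the order is polynomial in $kn$, so a field of size $(kn)^{O(1)}$ suffices. ∎
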